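\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Convergence of Terminal Prediction DDPG in Finite Horizon:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most probable transition pathway of a stochastic dynamical system solves a finite-horizon optimal control problem. Guo, Gao, Zhang, Han and Duan compute it with an actor--critic algorithm, TP-DDPG, and their main theorem bounds the error of the learned value function by estimation, approximation and initialization errors. This paper looks for a simple proof of that theorem. It turns out that the theorem is false as stated, so it cannot be proved at full strength. First, we prove that the stated estimate holds after one term is added, which measures the suboptimality of the executed actions and the resulting change in the predicted cost. The proof consists of one Bellman identity, one least-squares lemma and the triangle inequality, and its exponents do not deteriorate with the time step. Next, we show that a correction is unavoidable. In a one-dimensional example the original bound tends to zero while the error is a positive constant, and no rule for choosing among minimizers prevents this.
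\end{abstract}

\section{Introduction}

Noise can carry a dynamical system from one metastable state to another. The likeliest route in a prescribed time minimizes the Onsager--Machlup action \cite{durr}, and this minimization can be written as a deterministic control problem. Guo et al.\ \cite{guo} attack it with Terminal Prediction Deep Deterministic Policy Gradient (TP-DDPG), a variant of the algorithm of Lillicrap et al.\ \cite{ddpg} that sweeps forward in time and estimates the terminal cost by rolling out the current actor. Their main result, \cite[Theorem 4.8]{guo}, is an error estimate for one sweep. Its proof uses Rademacher bounds for the actor, covering numbers for the critic, a regression theorem of Kohler \cite{kohler}, and a recursion that takes a square root at every time step.

The closest earlier work is that of Hur\'e et al.\ \cite{hure}, whose analysis of the backward Hybrid-Now algorithm is the model for \cite{guo}. Munos and Szepesv\'ari \cite{munos} and Chen and Jiang \cite{chen} study how regression errors propagate in fitted value iteration, under conditions on the coverage of the data. More recently, Bokanowski et al.\ \cite{boka} and He et al.\ \cite{he} give error bounds for direct policy optimization in finite horizon. None of these papers treats the forward critic update, and we know of no other proof or correction of the theorem of \cite{guo}.

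Our tools are classical. The Bellman identity that we use is the one-step form of the performance difference lemma of Kakade and Langford \cite{kakade}. Treating regression targets as perturbed values of the desired function is the viewpoint of Kohler \cite{kohler}. The reduction of sigmoidal networks to half-spaces goes back to Barron \cite{barron}; see also Gurvits and Koiran \cite{gurvits}.

We do not prove the theorem of \cite{guo} as stated, because it is false. Our contributions are these:
\begin{itemize}
\item We prove a non-asymptotic error bound for the same algorithm, and deduce the original estimate with one additional term (Theorem \ref{main}). The only outside input is the Vapnik--Chervonenkis inequality, applied to pairs of half-spaces.
\item We show that the original estimate fails at every time step. It fails even when all the actors are optimal, and it also fails without exploration noise (Proposition \ref{counter}).
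\item We show that it fails in a case where the critic update has a unique solution (Proposition \ref{unique}).
\end{itemize}
Sections 2 and 3 describe the control problem and the algorithm. Section 4 recalls the original estimate and proves the corrected one. Section 5 contains the counterexamples, and Section 6 concludes.

\section{Mathematical Setup}

For $dX=b(X)dt+\sigma dB$, minimizing the Onsager--Machlup action amounts to steering $\dot X=b(X)+\sigma a$ with running cost $\frac12(|a|^2+\nabla\cdot b(X))$ and a penalty for missing the target. As in \cite[Section 4]{guo}, we analyze a time-discrete problem with general costs.

Let $\mathcal X\subset\R^d$ be the state space, $\mathbb A\subset\R^u$ a closed convex control space, and $F:\mathcal X\times\mathbb A\to\mathcal X$ the dynamics. Fix an initial state $X_0$ and a step $\Delta t=T/N$. For a running cost $f$ and a terminal cost $g$, dynamic programming reads
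\begin{equation}\label{dp}
V_N=g,\qquad Q_k(x,a)=f(x,a)\Delta t+V_{k+1}(F(x,a)),\qquad V_k(x)=\inf_{a\in\mathbb A}Q_k(x,a).
\end{equation}
As in \cite{guo}, the infimum is assumed to be attained at a feedback control $a_k^{opt}(x)$. The optimal pathway is given by
\[
x_0^*=X_0,\qquad a_k^*=a_k^{opt}(x_k^*),\qquad x_{k+1}^*=F(x_k^*,a_k^*).
\]

\section{Reinforcement Learning Framework}

\subsection{Networks and Terminal Prediction}

Let $M$ be the batch size. The critic class $\mathcal Q_M$ consists of the functions of $z=(x,a)$ of the form
\begin{equation}\label{class}
\Phi(z)=c_0+\sum_{i=1}^{K_M}c_i\arctan(w_i\cdot z+b_i),\qquad |w_i|\le\eta_M,\quad \sum_{i=1}^{K_M}|c_i|\le\gamma_M,\quad b_i,c_0\in\R .
\end{equation}
The actor class $\mathcal A_M$ consists of maps $\mathcal X\to\mathbb A$ whose coordinates have the same form in $x$, with ReLU in place of $\arctan$, followed by an output activation $\sigma_{\mathbb A}$.

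For $A\in\mathcal A_M$, the terminal prediction $X_N^{k,A}(x)$ is the result of applying $y\mapsto F(y,A(y))$ to $x$ a total of $N-k$ times. We omit the argument when it is the state $X_k$.

\subsection{The TP-DDPG Updates}

The object of the analysis is the sweep \cite[(16)--(18)]{guo}. It starts from $\hat Q_0\in\mathcal Q_M$ and $\hat a_0\in\mathcal A_M$. The executed actions and the states are
\[
a_k=\Pi\big(\hat a_k(X_k)+\xi_k\big),\qquad X_{k+1}=F(X_k,a_k),
\]
where the $\xi_k\sim N(0,\sigma_{act}^2I)$ are independent and $\Pi$ is the projection onto $\mathbb A$. The regression input and target at step $k$ are
\[
Z_{k+1}=\big(X_{k+1},\hat a_k(X_{k+1})\big),\qquad Y_k=\hat Q_k(X_k,a_k)-f(X_k,a_k)\Delta t .
\]
For $k=0,\dots,N-2$, given the networks computed so far, draw $M$ independent copies of $(Z_{k+1},Y_k)$ and make two updates.
\begin{itemize}
\item[(i)] \textbf{Critic.} Choose
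\begin{equation}\label{critic}
\tilde Q_{k+1}\in\argmin_{\Phi\in\mathcal Q_M}\frac1M\sum_{m=1}^M\big(\Phi(Z_{k+1}^{(m)})-Y_k^{(m)}\big)^2 .
\end{equation}
With $\clip$ denoting the projection onto $[-\|Q_{k+1}\|_\infty,\|Q_{k+1}\|_\infty]$, set
\begin{equation}\label{trunc}
\hat Q_{k+1}(x,a)=\clip\Big(\tilde Q_{k+1}(x,a)+g\big(X_N^{k+1,\hat a_k}(x)\big)\Big)-g\big(X_N^{k+1,\hat a_k}(x)\big).
\end{equation}
\item[(ii)] \textbf{Actor.} Choose $\hat a_{k+1}$ to minimize the batch average of $\hat Q_{k+1}(X_{k+1},A(X_{k+1}))+g(X_N^{k+1,A})$ over $A\in\mathcal A_M$.
\end{itemize}
The minimizers are assumed to exist and to be chosen measurably. We write $\E_M$ for expectation over a fresh trajectory with the trained networks held fixed, and $\|\cdot\|=(\E_M|\cdot|^2)^{1/2}$.

\begin{remark}\label{conv}
We have made four points precise. The constraint on the output weights is printed in \cite{guo} as $|\sum c_i|\le\gamma_M$, but is called a total variation bound and used as one. Conditional independence within a batch is used there implicitly. The argument of $g$ in \eqref{trunc} is left unspecified there. Finally, $\Pi$ keeps the noisy action admissible, and is the identity if $\mathbb A=\R^u$. The failure of the original estimate depends on none of these choices (Remark \ref{robust}).
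\end{remark}

\section{Convergence Analysis}

Fix $1\le n\le N-1$. The quantity to be bounded is
\[
\mathcal E_n=\inf_{A\in\mathcal A_M}\E_M\big|\hat Q_n(X_n,A(X_n))+g(X_N^{n,A})-V_n(X_n)\big| .
\]
Our argument departs from those of \cite{guo,hure} in three ways.
\begin{itemize}
\item \textbf{No analysis of the actor class.} We follow the error only at the points $Z_k$, where the critic is fitted.
\item \textbf{No regression function.} The targets are compared directly with the true value. The recursion then stays in $L^2$ and is linear.
\item \textbf{No covering numbers of networks.} The squared loss is a mixture of products of two signs, so it suffices to control pairs of half-spaces.
\end{itemize}

The five error terms of \cite{guo} are
\begin{align*}
R_1&=\frac{\gamma_M^4K_M\log M}{M},\qquad
R_2=\gamma_M\sqrt{\frac{\log M}{M}}\Big(\eta_M\gamma_M+[g]_L\frac{\rho_M-\rho_M^{N-n+1}}{1-\rho_M}\Big),\\
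R_3&=\max_{1\le k\le n}\inf_{A\in\mathcal A_M}\inf_{\Phi\in\mathcal Q_M}\E_M\big|\Phi(X_k,A(X_k))+g(X_N^{n,A})-V_k(X_k)\big|,\\
R_4&=\max_{0\le k<n}\inf_{A\in\mathcal A_M}\E_M\big|A(X_k)-a_k^{opt}(X_k)\big|,\qquad
R_5=\big|\hat Q_0(X_0,\hat a_0(X_0))-V_0(X_0)\big|,
\end{align*}
and the hypotheses of that paper are the following.

\begin{assumption}\label{a1}
The costs $f$ and $g$ are bounded. For the distance $|x-x'|+|a-a'|$, the maps $f$, $g$ and $F$ are Lipschitz with constants $[f]_L$, $[g]_L$ and $\rho_M<1$.
\end{assumption}

\begin{assumption}\label{a2}
As $M\to\infty$, we have $K_M,\eta_M,\gamma_M\to\infty$ and $R_1,R_2\to0$.
\end{assumption}

Write $z_M=\OP(y_M)$ if $\mathbb P(|z_M|>c|y_M|)\to0$ for some constant $c$. Under these assumptions, \cite[Theorem 4.8]{guo} asserts that
\begin{equation}\label{claim}
\mathcal E_n=\OP(\mathcal R_n),\qquad\text{where}\quad \mathcal R_n=\sum_{i=1}^5R_i^{\frac1{2n}} .
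\end{equation}
We disprove \eqref{claim} in Section \ref{examples}. The corrected version needs one statistical lemma. Put
\[
\tau_M=\Big(\frac{32}{M}\log\big(8M(M+1)^{2(d+u+2)}\big)\Big)^{1/2}.
\]

\begin{lemma}\label{ls}
Let $(Z,Y)$ be a random vector in $\R^{d+u}\times\R$, with $Y$ confined to an interval of length $2L$. Let $\tilde\Phi$ be a least-squares fit in $\mathcal Q_M$ to $M$ independent copies of $(Z,Y)$. With probability at least $1-1/M$,
\[
\|\tilde\Phi(Z)-Y\|\le\inf_{\Phi\in\mathcal Q_M}\|\Phi(Z)-Y\|+2(2L+\pi\gamma_M)\sqrt{\tau_M}.
\]
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app1}.
\end{proof}

Let $G_k=g(X_N^{k,\hat a_{k-1}})$ be the predicted terminal cost for $k\ge1$, and set $G_0=0$ and $Z_0=(X_0,\hat a_0(X_0))$. The error of the critic and the approximation error of its class are
\[
e_k=\hat Q_k(Z_k)+G_k-V_k(X_k),\qquad \beta_k=\inf_{\Phi\in\mathcal Q_M}\|\Phi(Z_k)+G_k-V_k(X_k)\| .
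\]
In particular $|e_0|=R_5$. The critic is fitted at $Z_k$, but the next target evaluates it at $(X_k,a_k)$. This produces the \emph{defect}
\begin{equation}\label{defect}
d_k=\big[\hat Q_k(X_k,a_k)-\hat Q_k(Z_k)+G_{k+1}-G_k\big]-\big[Q_k(X_k,a_k)-V_k(X_k)\big].
\end{equation}
The first bracket is the extra cost that the algorithm attributes to the executed action, and the second is its true extra cost. The term that we add to \eqref{claim} is
\[
\kappa_n=\max_{0\le k<n}\Big(\|a_k-a_k^*\|+\|\hat Q_k(X_k,a_k)-\hat Q_k(Z_k)\|+\|G_{k+1}-G_k\|\Big).
\]
Finally, let $B=T\|f\|_\infty+\|g\|_\infty$, which bounds every $|Q_k|$, and
\[
\varepsilon_M=4(2B+\pi\gamma_M)\sqrt{\tau_M}=\mathcal O\Big(\big(\gamma_M^4\log M/M\big)^{1/4}\Big).
\]

\begin{theorem}[\textbf{Corrected convergence theorem}]\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{itemize}
\item[(a)] For every $M$, with probability at least $1-n/M$,
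\begin{equation}\label{bound}
\mathcal E_n\le\|e_n\|\le2^n\Big(\varepsilon_M+\max_{1\le k\le n}\beta_k+2\max_{0\le k<n}\|d_k\|+R_5\Big).
\end{equation}
\item[(b)] As $M\to\infty$, we have $\mathcal E_n=\OP(R_2^{1/2}+R_5+\kappa_n)$, and also
\begin{equation}\label{fixed}
\mathcal E_n=\OP(\mathcal R_n+\kappa_n).
\end{equation}
In particular, \eqref{claim} holds as stated whenever $\kappa_n=\OP(\mathcal R_n)$.
\end{itemize}
\end{theorem}

\begin{remark}
Table \ref{terms} compares \eqref{claim} with \eqref{bound}. The terms $R_3$ and $R_4$ refer to the best actor in the class, whereas $\beta_k$ and $d_k$ refer to the actors and actions that the algorithm uses. We chose $G_0=0$ to reproduce $R_5$ exactly. The proof works for any constant $G_0$, with $|e_0|$ in place of $R_5$. The choice $G_0=g(X_N^{0,\hat a_0})$ includes the terminal prediction in the initial error.
\end{remark}

\begin{table}[htb]
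\centering
\caption{The original and the corrected error terms.}\label{terms}
\begin{tabular}{lll}
\toprule
Source of error & In \eqref{claim} & In \eqref{bound}\\
\midrule
Sampling & $R_1^{1/(2n)}+R_2^{1/(2n)}$ & $\varepsilon_M=\mathcal O(R_2^{1/2})$\\[2pt]
Critic class & $R_3^{1/(2n)}$, in $L^1$ at the best actor & $\beta_k$, in $L^2$ at the learned actor\\[2pt]
Actions & $R_4^{1/(2n)}$, at the best actor & $\|d_k\|$, at the executed action\\[2pt]
Initialization & $R_5^{1/(2n)}$ & $R_5$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1. The error of the target.} Fix $k<n$ and let $H=V_{k+1}(X_{k+1})-G_{k+1}$. By \eqref{dp}, $Q_k(X_k,a_k)=f(X_k,a_k)\Delta t+V_{k+1}(X_{k+1})$. Hence
\begin{equation}\label{identity}
Y_k-H=\hat Q_k(X_k,a_k)+G_{k+1}-Q_k(X_k,a_k)=e_k+d_k .
\end{equation}

\textbf{Step 2. The recursion.} For $k\ge1$, \eqref{trunc} gives $|Y_k|\le2B$. By \eqref{class}, $Y_0$ is within $B+\pi\gamma_M/2$ of the intercept of $\hat Q_0$. So Lemma \ref{ls} applies conditionally on the earlier networks, with $L=2B+\pi\gamma_M/2$, and its error term equals $\varepsilon_M$. Clipping cannot increase the distance to $V_{k+1}$, which lies in the clipping interval. Thus, with probability at least $1-1/M$,
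\begin{align*}
\|e_{k+1}\|\le\|\tilde Q_{k+1}(Z_{k+1})-H\|
&\le\|\tilde Q_{k+1}(Z_{k+1})-Y_k\|+\|Y_k-H\|\\
&\le\inf_{\Phi\in\mathcal Q_M}\|\Phi(Z_{k+1})-Y_k\|+\varepsilon_M+\|Y_k-H\|\\
&\le\beta_{k+1}+\varepsilon_M+2\|e_k+d_k\| .
\end{align*}
A union bound and induction over $k=0,\dots,n-1$ give the second inequality of \eqref{bound}. Taking $A=\hat a_{n-1}$ in the definition of $\mathcal E_n$ gives the first. This proves (a).

\textbf{Step 3. Comparison with the optimal pathway.} Since $\rho_M\le1$, backward induction in \eqref{dp} shows that $Q_k$ and $V_k$ are Lipschitz with constant $\Lambda=T[f]_L+[g]_L$. Forward induction gives $\|X_k-x_k^*\|\le k\kappa_n$ for $k\le n$. Using $Q_k(x_k^*,a_k^*)=V_k(x_k^*)$ in \eqref{defect}, and the constant network $V_k(x_k^*)-G_0$ in $\beta_k$, we obtain
\[
\|d_k\|\le\big(1+(2k+1)\Lambda\big)\kappa_n\quad(k<n),\qquad \beta_k\le k(1+\Lambda)\kappa_n\quad(k\le n).
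\]
As $\varepsilon_M^2=\mathcal O(R_2)$, part (a) yields the first claim of (b). For large $M$ we have $R_2\le1$, so $R_2^{1/2}\le R_2^{1/(2n)}$. By \eqref{trunc}, $\mathcal E_n\le\|e_n\|\le2B$ always, so $R_5$ can be replaced by $\min(R_5,1)\le R_5^{1/(2n)}$. This proves \eqref{fixed}.
\end{proof}

\section{Counterexamples}\label{examples}

Since $\mathcal E_n\le2B$, the estimate \eqref{claim} is trivially true when $\mathcal R_n$ is bounded away from zero. We now show that it can fail when $\mathcal R_n\to0$.

\subsection{A System with Linear Drift}

Take $\mathcal X=\mathbb A=[-1,1]$, $\sigma_{\mathbb A}=\tanh$, $X_0=0$, $\Delta t=1$, and
\begin{equation}\label{data}
F(x,a)=\frac a2,\qquad g=0,\qquad f(x,a)=\phi(a):=\arctan\frac{a^2}{2}.
\end{equation}
Here $F$ is the Euler step for $\dot x=-x+a/2$. Assumption \ref{a1} holds with $\rho_M=1/2$, and for $k<N$ we have $V_k=0$, $Q_k(x,a)=\phi(a)$ and $a_k^{opt}=0$. Moreover
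\[
\phi(a)=\frac\pi2+\arctan(a-1)-\arctan(a+1),
\]
because both sides vanish at $0$ and have derivative $4a/(4+a^4)$. So $\phi(a)$ and $-\phi(2x)$ belong to $\mathcal Q_M$ once $K_M,\eta_M,\gamma_M\ge2$. Let these three sequences satisfy Assumption \ref{a2}.

\begin{proposition}\label{counter}
Fix $1\le n\le N-1$. Let $\alpha\in(-1,1)$ and $\sigma_{act}\ge0$ be not both zero. For all large $M$ there is a run of TP-DDPG on \eqref{data} such that, whatever the samples,
\[
R_3=R_4=R_5=0\qquad\text{and}\qquad \mathcal E_n=\E\,\phi\big(\Pi(\alpha+\xi_0)\big)>0 .
\]
Thus $\mathcal R_n\to0$ while $\mathcal E_n$ is a positive constant, and \eqref{claim} is false.
\end{proposition}

\begin{proof}
Take constant actors and the following critics:
\[
(\hat Q_k,\hat a_k)=(\phi(a),0)\quad(0\le k\le n-2),\qquad(\hat Q_{n-1},\hat a_{n-1})=(0,\alpha),\qquad\tilde Q_n=-\phi(2x).
\]
We check that they obey the updates. For $k\le n-2$ we have $Y_k=\phi(a_k)-\phi(a_k)=0$ and $Z_{k+1}=(X_{k+1},0)$. So both $\phi(a)$ and $0$ have zero loss in \eqref{critic}, and \eqref{trunc} leaves them unchanged. The actor $0$ solves (ii) for the critic $\phi(a)$, and every actor solves (ii) for the critic $0$. At the last step
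\[
Y_{n-1}=-\phi(a_{n-1})=-\phi(2X_n),
\]
so $\tilde Q_n$ has zero loss as well.

Since $\phi(a_{n-1})\le\|Q_n\|_\infty$, truncation is inactive at $X_n$. Hence $\hat Q_n(X_n,A(X_n))=-\phi(a_{n-1})$ for every $A$, which gives the value of $\mathcal E_n$. The choices $\Phi=0$ and $A=0$ show that $R_3=R_4=0$. Finally, $\hat Q_0(Z_0)=0=V_0(X_0)$, so $R_5=0$.
\end{proof}

For $\alpha=0$ all the actors in this run are optimal, and for $n\ge2$ the initial critic equals $Q_0$ everywhere. The quantities $\beta_1,\dots,\beta_n$ and $d_0,\dots,d_{n-2}$ vanish, and $\mathcal E_n=\E_M|d_{n-1}|$. So the defect accounts for the whole error.

\begin{remark}
The example contradicts two assertions in the proof in \cite{guo}. The definition of $\bar Q_{k+1}$ there equates the mean of the noisy target with the noiseless target. For $k=n-1$ and $\alpha=0$ these are $-\E\phi(\Pi\xi_0)$ and $0$. Also, Step 1 and Appendix 3 there bound the mean of
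\[
\sup_{A\in\mathcal A_M}\frac1M\sum_{m=1}^M\big[f(X_k^{(m)},A(X_k^{(m)}))-f(X_k^{(m)},\hat a_k(X_k^{(m)}))\big]\Delta t
\]
by $\mathcal O(\gamma_M/\sqrt M)$, by inserting random signs into a sum that is not centered. For $k=n-1$ this supremum equals $\phi(1)-\phi(\alpha)$ for every $M$.
\end{remark}

\begin{remark}\label{robust}
The conventions of Remark \ref{conv} play no role. The critics above satisfy both forms of the weight constraint, they fit every possible sample exactly, and $g=0$. To dispense with $\Pi$, take $\mathcal X=\mathbb A=\R$ with the identity as output activation; the proof is unchanged. To keep $\mathcal X=[-1,1]$ while $\mathbb A=\R$, use $F(x,a)=\tan(\phi(a)/4)$, which is $\frac12$-Lipschitz, and $\tilde Q_n=-4\arctan x$.
\end{remark}

\subsection{A Run with a Unique Critic}

The updates allow any minimizer, so Proposition \ref{counter} already refutes \eqref{claim}. One might still hope to save the estimate by choosing the minimizers well. The next result excludes this.

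\begin{proposition}\label{unique}
In \eqref{data}, let $\sigma_{act}>0$, $\hat Q_0=0$ and $\hat a_0(x)=\tanh(x_+-(-x)_+)=\tanh x$. Suppose also that $K_M^2=o(M)$, as for $K_M=\eta_M=\gamma_M=\lceil\log M\rceil$. Then $\mathcal R_1\to0$. With probability tending to one, the only function solving \eqref{critic} at $k=0$ is $-\phi(2x)$, and $\mathcal E_1=\E\phi(\Pi\xi_0)>0$.
\end{proposition}

\begin{proof}
This is proved in Appendix \ref{app2}.
\end{proof}

\section{Conclusion}

The convergence estimate of \cite{guo} is false under its stated hypotheses, and it becomes true when $\kappa_n$ is added. The corrected estimate follows from the identity \eqref{identity} and one least-squares lemma. The proof never uses the optimality of the actor update, so it also covers actors trained by gradient steps. It does not show that $\kappa_n$ tends to zero, and by Section \ref{examples} this cannot follow from the hypotheses. Our results concern a single sweep with general costs, as the original theorem does. They do not contradict the experiments of \cite{guo}, which run many episodes and impose $\hat Q_N=0$ in each. We leave open whether repeated episodes make the defects small.

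\appendix

\section{Appendix 1: Proof of Lemma \ref{ls}}\label{app1}

Let $P$ be the law of $(Z,Y)$ on $\R^p$, where $p=d+u+1$, and let $P_M$ be the empirical law. We use two textbook facts \cite[Theorem 12.5 and Chapter 13]{dgl}. If a class $\mathcal C$ of Borel sets cuts out at most $S$ subsets from any $M$ points, then
\[
\mathbb P\Big(\sup_{C\in\mathcal C}|P_M(C)-P(C)|>t\Big)\le8Se^{-Mt^2/32}.
\]
The sets $\{\ell\ge0\}$, with $\ell$ affine on $\R^p$, cut out at most $(M+1)^{p+1}$ subsets from any $M$ points.

\textbf{Step 1. Pairs of half-spaces.} Let $\mathcal H$ be the set of functions $\sgn\ell$ with $\ell$ affine, where $\sgn0=1$. For $h,h'\in\mathcal H$ we have $hh'=2\cdot\mathbf 1_{\{h=h'\}}-1$, and the sets $\{h=h'\}$ cut out at most $(M+1)^{2(p+1)}$ subsets. By the choice of $\tau_M$, with probability at least $1-1/M$,
\begin{equation}\label{pairs}
|(P_M-P)(hh')|\le2\tau_M\qquad\text{for all }h,h'\in\mathcal H .
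\end{equation}

\textbf{Step 2. Networks as mixtures.} The class $\mathcal Q_M$ is invariant under adding constants, so we may assume $|Y|\le L$. Under either $P$ or $P_M$, the optimal intercept is the mean of $Y-\sum_{i\ge1}c_i\arctan(w_i\cdot Z+b_i)$. Hence $\tilde\Phi$ lies in the subclass where $|c_0|\le L+\pi\gamma_M/2$, and the infimum in the lemma may be restricted to this subclass. Now
\[
\arctan s=\frac12\int_\R\frac{\sgn(s-t)}{1+t^2}\,dt,\qquad y=\frac12\int_{-L}^{L}\sgn(y-t)\,dt\quad(|y|\le L).
\]
So for $\Phi$ in the subclass, $\Phi(z)-y=\int h(z,y)\,\mu(dh)$ for a signed measure $\mu$ on $\mathcal H$ of total variation at most $W=2L+\pi\gamma_M$. Fubini's theorem and \eqref{pairs} give
\[
\big|(P_M-P)(\Phi(z)-y)^2\big|=\Big|\iint(P_M-P)(hh')\,\mu(dh)\,\mu(dh')\Big|\le2W^2\tau_M .
\]
Since $\tilde\Phi$ minimizes the empirical loss, $\|\tilde\Phi(Z)-Y\|^2\le\inf_\Phi\|\Phi(Z)-Y\|^2+4W^2\tau_M$. Taking square roots proves the lemma. \qed

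\section{Appendix 2: Proof of Proposition \ref{unique}}\label{app2}

Here $a_0=\Pi\xi_0$ and $Y_0=-\phi(2X_1)$. As in Proposition \ref{counter}, we have $R_3=R_4=R_5=0$, and the critic $-\phi(2x)$ has zero loss and gives $\mathcal E_1=\E\phi(\Pi\xi_0)$. It remains to prove uniqueness.

Let $\tilde Q_1$ be any minimizer, and put $\Psi(x,a)=\tilde Q_1(x,a)+\phi(2x)$. This is an arctan network on $\R^2$ with $J=K_M+2$ neurons. Since $\tilde Q_1$ also has zero loss, $\psi(x)=\Psi(x,\tanh x)$ vanishes at every $X_1^{(m)}$. The samples with $|\xi_0^{(m)}|<1$ are almost surely distinct. As $J^2=o(M)$, their number exceeds $(2J+1)^2$ with probability tending to one. We work on this event.

\textbf{Step 1. Counting zeros.} Differentiating each neuron gives
\[
\partial_x\Psi+(1-a^2)\,\partial_a\Psi=U(x,a)/D(x,a),
\]
where $U$ and $D$ are polynomials, $D>0$ and $\deg U\le2J$. At $a=\tanh x$ the left side equals $\psi'(x)$. By Rolle's theorem, the function
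\[
(e^{2x}+1)^{2J}\,U(x,\tanh x)=\sum_{j=0}^{2J}p_j(x)e^{2jx}
\]
has at least $(2J+1)^2$ real zeros. Here the $p_j$ are polynomials of degree at most $2J$. Such a sum has at most $(2J+1)^2-1$ real zeros unless all the $p_j$ vanish \cite[Part V, Problem 75]{ps}. Hence $(t+1)^{2J}U\big(x,\frac{t-1}{t+1}\big)=\sum_jp_j(x)t^j$ vanishes identically, and $U=0$.

\textbf{Step 2. From the curve to the strip.} By Step 1, $\Psi$ is constant along each curve $x\mapsto(x,\tanh(x+s))$, $s\in\R$. For $s=0$ the constant is $0$. Since $\Psi$ is Lipschitz and $\tanh(x+s)-\tanh x\to0$ as $x\to\infty$, the constant is $0$ for every $s$. These curves fill $\R\times(-1,1)$, so by continuity $\Psi=0$ on $\mathcal X\times\mathbb A$. \qed

\end{document}
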